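# Sharp Error Bounds for Learning-Augmented Online Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies undirected online Steiner tree with a predicted terminal set. Xu and Moseley obtained competitive ratio $O(\log\eta)$ when $\eta$ terminals are mispredicted. Later work introduced geometric error measures, with guarantees that grow linearly in the geometric error.

We give a deterministic polynomial-time algorithm whose ratio is logarithmic in the geometric error. If the actual and predicted terminals can be matched at cost $D$, apart from $\Delta$ outliers, the ratio is $(\frac12+\varepsilon)\log_2(1+\Delta+D/\mathrm{OPT})+O_\varepsilon(1)$. The coefficient $\frac12$ is optimal, even for randomized algorithms. The same algorithm is $O(\log(2+\xi))$-competitive for a finer error $\xi$, which charges false predictions only for the cost of connecting them jointly to the terminals. Competing with the best of $m$ predictions adds $O(\log m)$ to this ratio. The last two bounds are optimal up to constant factors.

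## 1 Introduction

Predictions can let an algorithm avoid worst-case lower bounds. Their value depends on how quickly the algorithm's guarantee deteriorates when they are wrong. This paper determines that rate for online Steiner tree.

**Steiner Tree with Predictions.** A graph with edge costs is known in advance, and a set $T$ of $k$ terminals arrives online. Each terminal must be connected to the earlier ones by irrevocably buying edges. Write $\mathrm{OPT}$ for the optimal offline cost and $\mathrm{ALG}$ for the algorithm's cost. All logarithms have base two.

Imase and Waxman [10] placed the best competitive ratio between roughly $\frac12\log k$ and $\log k$. Xu and Moseley [14] supplied the algorithm with a predicted set $\hat T$. Their main theorem gives ratio $O(\log(2+\eta))$, where $\eta=\max(|T|,|\hat T|)-|T\cap\hat T|$. Ameli, Sanità and Venzin [1] extended this type of guarantee to general covering problems. Hebbar et al. [9] study a different model, in which the advice is a corrupted random sample of the input.

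**Geometric Error Measures.** The count $\eta$ treats a slightly displaced prediction as entirely wrong. The strongest earlier results we know address this in two ways.

Azar, Panigrahi and Touitou [3] consider any partial matching between $T$ and $\hat T$. If it has cost $D$ and leaves $\Delta$ points unmatched in total, they obtain
$$\mathrm{ALG}\le O(\log(2+\Delta))\,\mathrm{OPT}+O(D).$$
Gkatzelis et al. [7] prove a bound of the same form for cost-sharing protocols.

Bernardini et al. [4] introduce the *cover error*. Let $\Gamma_h(P,Q)$ be the least total cost of trees that cover $P$, each joining at most $h$ points of $P$ to a point of $Q$. Put $\Lambda_h=\Gamma_\infty(\hat T,T)+\Gamma_h(T,\hat T)$. They prove, for every $h\ge2$,
$$\mathrm{ALG}\le O(\mathrm{OPT})+O(\log h)\,\Lambda_h .$$

Once $D$ or $\Lambda_h$ reaches $\mathrm{OPT}\log k$, the corresponding bound is no better than ignoring the prediction. Is a linear dependence on geometric error necessary?

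### 1.1 Results

We show that the correct dependence is logarithmic. Let $r$ be the first terminal and $d$ the shortest-path distance. Our guarantees use three quantities:

- $E^+$ is the least cost of an edge set connecting every point of $\hat T$ to $T$, with the cost of each edge of the metric completion capped at $\mathrm{OPT}$.
- $E^-$ is the least cost of an edge set connecting every terminal to $\hat T\cup\{r\}$.
- $X=\sum_{t\in T}d(t,\hat T\cup\{r\})$.

Define $\xi=(E^++X)/\mathrm{OPT}$. An unmatched point contributes at most $\mathrm{OPT}$ to $E^++X$, and a matched pair contributes at most twice its distance. Also $E^+\le\Gamma_\infty(\hat T,T)$, $E^-\le\Gamma_h(T,\hat T)$ and $X\le h\Gamma_h(T,\hat T)$. Hence
$$\xi\le\Delta+2D/\mathrm{OPT}\qquad\text{and}\qquad \xi\le h\Lambda_h/\mathrm{OPT}.$$
Matching $T\cap\hat T$ to itself gives $\Delta\le2\eta$ and $D=0$.

For each fixed $\varepsilon>0$, one algorithm (Theorem 1) achieves all of the following ratios.

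| Parameter | Earlier ratio | This paper |
|---|---|---|
| $\eta$ | $O(\log(2+\eta))$ [14] | $(\frac12+\varepsilon)\log(1+\eta)+O(1)$ |
| $(\Delta,D)$ | $O(\log(2+\Delta)+D/\mathrm{OPT})$ [3] | $(\frac12+\varepsilon)\log(1+\Delta+D/\mathrm{OPT})+O(1)$ |
| $\Lambda_h$ | $O(1+\log h\cdot\Lambda_h/\mathrm{OPT})$ [4] | the earlier bound, and also $O(\log(2+h\Lambda_h/\mathrm{OPT}))$ |
| $\xi$ | — | $O(\log(2+\xi))$ |
| $k$, any prediction | $O(\log k)$ | $(\frac12+\varepsilon)\log k+O(1)$ |

Theorem 11 shows that the coefficient $\frac12$ and the logarithmic dependence on $\xi$ are optimal. We know of no earlier upper bound with coefficient $\frac12$, even without predictions. Section 3 treats several predictions.

For an example, take $\lambda+1$ paths of length one that share an endpoint, each with $k$ vertices. Predict every vertex and request one path. Then $\Delta\ge\lambda(k-1)$ and $\Lambda_h=\xi=\lambda$. For $\lambda=\lceil\log k\rceil$, the earlier guarantees are $O(\log k)$ and ours is $O(\log\log k)$.

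The main new step is a local vote. After connecting a terminal, the algorithm buys a small tree chosen by the predicted points nearby. No tree within the budget is much closer to more than a third of these voters, by weight. This is a form of committee stability, studied by Cheng et al. [6] and Jiang, Munagala and Wang [11]. We show that it forces geometric decay in the predicted weight near later terminals.

## 2 Online Steiner Tree with a Predicted Set

We pass to the metric completion $(V,d)$, so edge $uv$ costs $c(uv)=d(u,v)$. We assume $\mathrm{OPT}>0$. Distance to a subgraph means distance to its vertex set, and $\mathrm{Ball}(v,\rho)$ is the closed ball. This section proves the main theorem.

**Theorem 1.** *For every $\varepsilon>0$ there is a deterministic polynomial-time online algorithm with both of the following guarantees.*

*(a) With the last term read as zero when $E^-=0$,*
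$$\mathrm{ALG}\le O_\varepsilon\!\left(\mathrm{OPT}\log\Big(2+\frac{E^+}{\mathrm{OPT}}\Big)+E^-\log\Big(2+\frac{X}{E^-}\Big)\right).$$

*(b) For every partial matching between $T$ and $\hat T$ with parameters $(\Delta,D)$,*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\Big(\frac12+\varepsilon\Big)\log\min\Big\{k,\;1+\Delta+\frac D{\mathrm{OPT}}\Big\}+O_\varepsilon(1).$$

The algorithm knows none of the error parameters. The function $w\mapsto w\log(2+X/w)$ is increasing. Thus (a) with $E^-\le\mathrm{OPT}$ gives ratio $O(\log(2+\xi))$, and (a) with $E^-\le\Gamma_h(T,\hat T)$ recovers the bound of [4].

### 2.1 Preliminaries

We use the standard fact that a tree of cost $W$ yields a tour, and hence a spanning tree, of cost at most $2W$ on any subset of its vertices.

The first lemma is a sharp analysis of greedy connections. It refines the bound $O(\log(k\cdot\mathrm{diam}(T)/\mathrm{OPT}))$ of Westbrook and Yan [13]. Let $\mathrm{Ent}$ denote binary entropy.

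**Lemma 2.** *Let $Z\subseteq V$ be nonempty, let $s_1,\dots,s_q\in V$, and let $0\le b_i\le d(s_i,Z\cup\{s_1,\dots,s_{i-1}\})$. Suppose an edge set of cost at most $W>0$ connects every $s_i$ to $Z$, and $\sum_i d(s_i,Z)\le J$. Then, for every $\theta\in(0,\frac12)$,*
$$\sum_i b_i\le\frac W\theta+\frac{W}{2(1-\mathrm{Ent}(\theta))}\log\Big(1+\frac{2J}{\theta W}\Big).$$

*Proof.* Discard indices with $b_i=0$ and merge $Z$ into one vertex $s_0$. The edge set contains a tree $F$ through $s_0,\dots,s_q$. Regard its edges as line segments, with path metric $d_F$. Set $\delta(v)=d(v,Z)$ at vertices and interpolate linearly along edges. The functions
$$f_i(x)=\min\{\delta(x),d_F(x,s_1),\dots,d_F(x,s_i)\}$$
are 1-Lipschitz and nonincreasing in $i$. We have $d_F(s_i,s_j)\ge b_i$ for $0\le j<i$, and $f_{i-1}(s_i)\ge b_i$.

Let $p_i$ be the point nearest to $s_i$ in the subtree spanned by $s_0,\dots,s_{i-1}$, and put $\ell_i=d_F(s_i,p_i)$. Since $\sum_i\ell_i\le W$, the indices with $\ell_i>\theta b_i$ contribute at most $W/\theta$. Let $I$ be the set of remaining indices.

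For $i\in I$, the point $p_i$ is at distance at least $(1-\theta)b_i$ from each of $s_0,\dots,s_{i-1}$, and it lies on a path between two of them. It is therefore the midpoint of a path $P_i\subseteq F$ of length $(1-2\theta)b_i$. For $x\in P_i$, put $v_i(x)=d_F(x,p_i)+\theta b_i\in[\theta b_i,b_i/2]$. As $d_F(x,s_i)\le v_i(x)$,
$$f_i(x)\le v_i(x)\le b_i-v_i(x)\le f_{i-1}(x).$$
For fixed $x$, the intervals $[v_i(x),b_i-v_i(x)]$ thus have disjoint interiors and lie below $\delta(x)$. Telescoping gives
$$\sum_{i:\,x\in P_i}\log\frac{b_i-v_i(x)}{v_i(x)}\le\log(1+g(x)),\qquad g(x):=\sum_{i:\,x\in P_i}\frac{\delta(x)}{\theta b_i}.$$

Integrate over $F$. On the left, index $i$ contributes
$$2\int_{\theta b_i}^{b_i/2}\log\frac{b_i-v}{v}\,dv=2b_i(1-\mathrm{Ent}(\theta)).$$
On $P_i$ we have $\delta(x)\le\delta(s_i)+b_i/2\le2\delta(s_i)$, so $\int_Fg\le2J/\theta$. By Jensen's inequality, the right side integrates to at most $W\log(1+2J/(\theta W))$. ∎

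Our algorithms choose trees by linear programming. For a root $o$ and budget $\beta$, let $\mathcal P(o,\beta)$ consist of the nonnegative vectors $(x,z)$ satisfying
$$\sum_e c(e)x_e\le\beta,\qquad \sum_v z_{pv}=1,\qquad x(\partial U)\ge\sum_{v\in U}z_{pv}$$
for all $p\in V$ and $U\subseteq V\setminus\{o\}$. Here $\partial U$ is the set of edges leaving $U$. One flow for each $p$ gives a polynomial-size formulation. Every tree $F\ni o$ of cost at most $\beta$ gives a point of this polytope: $x$ indicates its edges, and $z_p$ indicates a vertex of $F$ nearest to $p$.

The next lemma is standard filtering [12], as used for connected facility location [8]. Appendix A contains a proof.

**Lemma 3.** *Let $(x,z)\in\mathcal P(o,\beta)$ and $\alpha\in(0,1)$. Let $\rho_p$ be the least radius with $\sum_{v\in\mathrm{Ball}(p,\rho_p)}z_{pv}\ge\alpha$. In polynomial time one can find a tree $H\ni o$ with $c(H)\le4\beta/\alpha$ and $d(p,H)\le4\rho_p$ for all $p$.*

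### 2.2 Warm-up: An Algorithm for Matching Error

We first prove guarantee (b) on its own. The algorithm follows the doubling framework of [3], which alternates greedy connections with purchases for the prediction. Our purchase minimizes capped distances to the predicted points.

**Lemma 4.** *Given $\beta>0$, one can find in polynomial time a tree $H\ni r$ of cost at most $8\beta$ such that every tree $F\ni r$ of cost at most $\beta$ satisfies*
$$\sum_{p\in\hat T}\min\{d(p,H),\beta\}\le8\sum_{p\in\hat T}\min\{d(p,F),\beta\}.$$

*Proof.* Minimize $\sum_{p\in\hat T}\sum_vz_{pv}\min\{d(p,v),\beta\}$ over $\mathcal P(r,\beta)$ and apply Lemma 3 with $\alpha=\frac12$. At least half of $z_p$ lies at distance at least $\rho_p$ from $p$. So $\min\{\rho_p,\beta\}$ is at most twice the contribution of $p$ to the objective. ∎

**Doubling Algorithm.** Fix $\zeta\in(0,1)$. The bought graph $A$ starts as $\{r\}$, and a counter $G$ starts at zero. Each later terminal $t$ is handled as follows.

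- **Step 1.** Let $a_t=d(t,A)$. Connect $t$ to a nearest vertex of $A$ and add $a_t$ to $G$.
- **Step 2.** If $G$ has just become positive, or has at least doubled since the last purchase in this step, buy the tree of Lemma 4 with $\beta=\zeta G$.

Write $a(S)=\sum_{t\in S}a_t$. We will repeatedly use
$$a_s\le d(s,t)\le\mathrm{OPT}\quad\text{whenever $s$ arrives after $t$.}\tag{1}$$

**Lemma 5.** *Let $M=\min\{k,1+\Delta+D/\mathrm{OPT}\}$ and $\theta\in(0,\frac12)$. At the end,*
$$G\le\Big(\frac{\log M}{2(1-\mathrm{Ent}(\theta))}+O_{\theta,\zeta}(1)\Big)\mathrm{OPT},$$
*and Step 2 has cost at most $16\zeta G$ in total. Both statements remain true if additional edges are bought that keep $A$ connected.*

*Proof.* The budgets at least double and never exceed $\zeta G$. This bounds the cost of Step 2.

If no budget reaches $\mathrm{OPT}$, then $G<2\,\mathrm{OPT}/\zeta$. Otherwise, let $H$ be the first tree bought with $\beta\ge\mathrm{OPT}$. At that moment $G\le2\,\mathrm{OPT}/\zeta+\mathrm{OPT}$ by (1), so $\beta\le3\,\mathrm{OPT}$.

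Suppose the matching omits $\Delta^+$ predicted points and $\Delta^-$ terminals. Comparing $H$ with the optimal tree gives
$$\sum_{p\in\hat T}\min\{d(p,H),\beta\}\le8(D+\Delta^+\beta).$$
Every terminal has $d(t,H)\le\mathrm{OPT}\le\beta$. If $t$ is matched to $p$, it follows that $d(t,H)\le d(t,p)+\min\{d(p,H),\beta\}$. Therefore
$$\sum_{t\in T}d(t,H)\le\min\{k\,\mathrm{OPT},\;9D+8\Delta\beta\}\le24M\cdot\mathrm{OPT}.$$
Apply Lemma 2 to the terminals arriving after $H$ is bought, with $Z=V(H)$, $W=\mathrm{OPT}$ and $b_t=a_t$. ∎

Small $\theta$ and $\zeta$ now give (b). This analysis charges every false prediction separately, whereas $E^+$ lets them share edges. Guarantee (a) needs another ingredient.

### 2.3 An Improved Algorithm Using Local Votes

The following lemma provides the outcome of a vote. Its minimax argument is adapted from stable lotteries [6, 11], with a function of each voter's ranking in the spirit of [5]. Allowing a factor of four in distances lets us compute the tree efficiently.

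**Lemma 6.** *Given $o\in V$, $\beta>0$ and nonnegative weights $w$ on $V$, one can find in polynomial time a tree $H\ni o$ of cost at most $24\beta$ such that every tree $F\ni o$ of cost at most $\beta$ satisfies*
$$w\big(\{p:\ 4\,d(p,F)<d(p,H)\}\big)\le w(V)/3.$$

*Proof.* Let $\varphi(y)=\max\{2-6y,0\}$ and $Z_{pv}=\sum_{u:\,d(p,u)\le d(p,v)}z_{pu}$. For two points $(x,z),(x',z')$ of $\mathcal P(o,\beta)$, define
$$\Psi(z,z')=\sum_pw(p)\sum_vz'_{pv}\,\varphi(Z_{pv}).$$
This function is continuous, convex in $z$ and linear in $z'$. Order the vertices by distance from $p$. Since $\varphi$ is nonincreasing,
$$\sum_vz_{pv}\varphi(Z_{pv})\le\int_0^1\varphi=\tfrac13 .$$
Thus $\Psi(z,z)\le w(V)/3$ for every $z$. By the minimax theorem, some $z$ satisfies $\Psi(z,z')\le w(V)/3$ for all $z'$.

To compute it, replace $\varphi(Z_{pv})$ by a variable $y_{pv}\ge\max\{2-6Z_{pv},0\}$ and dualize the inner linear program over $(x',z')$. The result is one polynomial-size linear program.

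Apply Lemma 3 with $\alpha=\frac16$. Let $z'$ represent $F$, and let $v\in F$ be the nearest vertex that it assigns to $p$. If $4d(p,F)<d(p,H)$, then $d(p,v)<\rho_p$. Hence $Z_{pv}<\frac16$, and $p$ contributes at least $w(p)$ to $\Psi(z,z')$. ∎

**Voting Algorithm.** When $r$ arrives, compute a minimum spanning tree of $\hat T\cup\{r\}$ rooted at $r$. For $p\in\hat T\setminus\{r\}$, let $\mu(p)$ be the cost of the edge from $p$ to its parent. Set $\mu=0$ elsewhere. Start a second counter $Y$ at zero. For each later terminal $t$, perform Steps 1 and 2, put
$$B_t=\mathrm{Ball}(t,a_t/1000),$$
and continue with one more step.

- **Step 3.** If $Y<\zeta G$, *hold a vote at $t$*: buy the tree $H_t$ of Lemma 6 with root $t$, budget $a_t$ and weights $\mu$ restricted to $B_t$, and add $a_t$ to $Y$.

By induction, after every arrival,
$$\zeta G\le Y\le\zeta G+\mathrm{OPT}.\tag{2}$$
In particular, votes occur only when $a_t>0$. Adding the costs of the three steps gives
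$$\mathrm{ALG}\le(1+40\zeta)G+24\,\mathrm{OPT}.\tag{3}$$

To use the vote at $t$, we need a cheap competing tree that passes near the later terminals around $t$. The optimal tree may be much too long in this region. The next lemma constructs competitors that are cheap on average.

**Lemma 7.** *Let $S$ be a set of terminals with positive $a_t$, contained in a tree of cost at most $W$. There are trees $F_t\ni t$, for $t\in S$, with the following properties.*

1. *If $s\in S$ is later than $t$ and $B_s\cap B_t\ne\emptyset$, then $F_t$ contains a terminal $u$, later than $t$, with $d(p,u)<a_u/5$ for all $p\in B_s$.*
2. *$\sum_{t\in S}c(F_t)\le a(S)/2+54W$.*

*Proof.* All terminals in this proof belong to $S$.

*A hierarchy.* The *parent* of $s$ is the last terminal $t$ before $s$ with $d(s,t)\le a_t/50$, if there is one. By (1), $a_s\le a_t/50$. Let $C(t)$ consist of $t$ and its descendants. Summing a geometric series gives
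$$C(t)\subseteq\mathrm{Ball}(t,a_t/40).\tag{4}$$
In the other direction,
$$s\in S\ \text{ and }\ d(s,t)\le a_t/100\quad\Longrightarrow\quad s\in C(t).\tag{5}$$
To see this, let $s\ne t$. By (1), $s$ is later than $t$. Follow parents from $s$ as long as they are later than $t$, ending at $u$. Then $d(s,u)\le a_u/40\le d(u,t)/40$, so $d(u,t)\le\frac{40}{39}d(s,t)\le a_t/50$. Thus $u$ has a parent no earlier than $t$. By the choice of $u$, that parent is $t$.

*Representatives.* Call a child $v$ of $t$ *exposed* if $d(v,u)\ge a_u/20$ for every other child $u$ of $t$. Let $Q_t$ be the set of exposed children within distance $a_t/200$ of $t$. We show that property 1 holds for any tree containing $Q_t$.

If $s$ is later than $t$ and $B_s$ meets $B_t$, then (1) gives $d(s,t)\le a_t/999$. By (5), $s\in C(v)$ for some child $v$ of $t$. While the current child $v$ is not exposed, move to another child $u$ with $d(v,u)<a_u/20$. By (1), $u$ is earlier than $v$, and $a_v<a_u/20$.

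The process ends at an exposed child $u$ with $a_s\le a_u$. By (4) and a geometric series, $d(s,u)\le a_u/19$. Since $a_u\le d(u,t)$, we get $d(u,t)\le\frac{19}{18}d(s,t)\le a_t/200$, so $u\in Q_t$. Every point of $B_s$ is within $(\frac1{19}+\frac1{1000})a_u<a_u/5$ of $u$.

*The trees.* Fix a minimum spanning tree $\mathcal M$ on $S$, so that $c(\mathcal M)\le2W$. Given $t$, merge $C(v)$ into a node $v$ for each child $v$ of $t$. Merge all other terminals into the node $t$. The image of $\mathcal M$ is a connected multigraph. Take an inclusion-minimal subtree containing $Q_t\cup\{t\}$, rooted at $t$. Define $F_t$ by replacing each of its edges with the direct edge between the two terminals that name its end nodes.

Decompose $F_t$ into paths by letting every nonroot internal node continue the path of one node immediately below it. Each path has the form $v_1,\dots,v_q,u$, where $v_1$ is a leaf and hence lies in $Q_t$. Every nonroot node occurs exactly once as some $v_i$.

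Consider one such path, of length $\ell$. Let $e_1,\dots,e_q$ be the corresponding edges of $\mathcal M$, and write $e_q=xy$ with $x\in C(v_q)$. Put
$$\lambda=\sum_{i<q}c(e_i)+\frac1{20}\sum_{i\le q}a_{v_i}.$$
By (4), the length of $v_1,\dots,v_q$ plus $d(v_q,x)$ is at most $\lambda$. There are three cases.

- **Case 1: $u$ is a child of $t$.** Then $\ell\le\lambda+c(e_q)+a_u/40$. Since $v_1$ is exposed, $a_u/20\le\ell$. Hence $\ell\le2\lambda+2c(e_q)$.
- **Case 2: $u=t$ and $y=t$.** Then $\ell\le\lambda+c(e_q)$.
- **Case 3: $u=t$ and $y\notin C(t)$.** Here $\ell\le\lambda+a_t/50$. By (5), $d(y,t)>a_t/100$, while $d(v_1,t)\le a_t/200$. Thus $\lambda+c(e_q)\ge a_t/200$. If $c(e_q)\le a_t/400$, then $\lambda\ge a_t/400$ and $\ell\le9\lambda$. Otherwise, charge the extra $a_t/50$ to the endpoint $x$ of $e_q$.

Now sum over all paths and all $t$. Each terminal occurs as some $v_i$ at most once, because it has at most one parent. For each $e_i$ with $i<q$, and for $e_q$ in Cases 1 and 2, the endpoints have lowest common ancestor $t$ in the hierarchy. So each edge of $\mathcal M$ occurs in these roles at most once. Apart from the charges, the total is at most $9(c(\mathcal M)+a(S)/20)$.

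An endpoint $x$ of an edge $e$ is charged at most once by each ancestor $t$ of $x$, and only when $a_t<400c(e)$. These values $a_t$ grow by factors of at least 50, so the charges to this endpoint sum to at most $9c(e)$. The overall total is at most $27c(\mathcal M)+\frac9{20}a(S)$. This proves property 2. ∎

We can now bound the cost of terminals that have enough voting weight around them.

**Lemma 8.** *Let $S$ be a set of terminals at which votes were held using the same nonnegative weights $\mu$. Suppose $S\cup\{r\}$ lies in a tree of cost at most $W>0$. Suppose also that, for some $\kappa$ and $L$,*
$$a_t\le\kappa\,\mu(B_t)\ \text{ for all }t\in S,\qquad \kappa\,\mu\Big(\bigcup_{t\in S}B_t\Big)\le L.$$
*Then $a(S)=O(W\log(2+L/W))$.*

*Proof.* Take the trees of Lemma 7 and let $S'=\{t\in S:c(F_t)\le a_t\}$. Property 2 gives $a(S\setminus S')\le a(S)/2+54W$, so
$$a(S)\le2a(S')+108W.\tag{6}$$

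For $t\in S'$, let $R_t$ be the set of points of $B_t$ that lie in $B_s$ for some later $s\in S$. For $p\in R_t$, property 1 gives a later terminal $u\in F_t$ with $d(p,u)<a_u/5$. The tree $H_t$ was bought before $u$ arrived, so $d(u,H_t)\ge a_u$. Consequently $d(p,H_t)>4a_u/5>4d(p,F_t)$. Lemma 6 gives
$$\mu(R_t)\le\mu(B_t)/3.\tag{7}$$
The sets $B_t\setminus R_t$ are pairwise disjoint. Hence, for every $I\subseteq S'$,
$$\sum_{t\in I}\mu(B_t)\le\frac32\,\mu\Big(\bigcup_{t\in I}B_t\Big).\tag{8}$$

We finish with a decomposition into generations, as in proofs of the John–Nirenberg inequality. For $s,t\in S'$, write $s\prec t$ if $s$ is later than $t$ and $d(s,t)\le a_t/2000$. By (1), this implies $B_s\subseteq B_t$. The *generation* of $s$ is the largest $g\ge0$ for which there is a chain $s\prec t_1\prec\dots\prec t_g$. Let $S_g$ be the terminals of generation $g$. We bound $a(S_g)$ in two ways.

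First, no two members of $S_g$ are related by $\prec$. Together with (1), this shows that each $t\in S_g$ is at distance at least $a_t/2000$ from every other point of $S_g\cup\{r\}$. These points have a tour of length at most $2W$. Thus $a(S_g)\le4000W$.

Second, put $m_g=\sum_{t\in S_g}\mu(B_t)$. Every ball of generation $g+1$ is contained in $R_t$ for some $t\in S_g$. By (7) and (8), $m_{g+1}\le\frac32\cdot\frac13m_g=m_g/2$. Also $\kappa m_0\le\frac32L$ by (8). Thus $a(S_g)\le\kappa m_g\le\frac32L\,2^{-g}$.

Use the first bound for $g\le\log(2+L/W)$ and the second for larger $g$. Then apply (6). ∎

It remains to check that the spanning-tree weights are large locally and small in total. Call a terminal with $a_t>0$ *near* if $d(t,\hat T\cup\{r\})\le a_t/2000$, and *far* otherwise.

**Lemma 9.** *Every near terminal satisfies $\mu(B_t)\ge a_t/2000$. Moreover, for every $\gamma\ge1$,*
$$\mu(\mathrm{Ball}(r,\gamma\,\mathrm{OPT}))\le2\gamma(\mathrm{OPT}+E^+).$$

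*Proof.* Start at a point of $\hat T\cup\{r\}$ within $a_t/2000$ of $t$ and follow parent edges toward $r$. Since $r\notin B_t$, this path leaves $B_t$. Its edges up to and including the first exit have total length at least $a_t/2000$. Each is the parent edge of a distinct point of $B_t$.

For the second claim, minimality of the spanning tree gives $\mu(p)\le d(p,r)$. So the weight of the ball is at most $\gamma$ times the cost of that tree in the metric $\min\{d,\mathrm{OPT}\}$. Capping preserves the order of edge costs, so the tree is also a minimum spanning tree in this metric. The optimal tree and the edges defining $E^+$ connect $\hat T\cup\{r\}$ at capped cost at most $\mathrm{OPT}+E^+$. The minimum spanning tree costs at most twice as much. ∎

**Lemma 10.** *The far terminals satisfy $\sum_t a_t=O(E^-\log(2+X/E^-))$.*

*Proof.* If $E^-=0$, there are no far terminals. Otherwise apply Lemma 2 to them with $Z=\hat T\cup\{r\}$, $b_t=a_t/2000$, $W=E^-$, $J=X$ and $\theta=\frac14$. ∎

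**Proof of Theorem 1.** Run the Voting Algorithm. Choose $\theta$ and $\zeta$ so that
$$\frac{1+40\zeta}{2(1-\mathrm{Ent}(\theta))}\le\frac12+\varepsilon.$$
Part (b) follows from (3) and Lemma 5.

For (a), let $S$ be the near terminals at which votes were held. Their balls lie in $\mathrm{Ball}(r,2\,\mathrm{OPT})$. By Lemma 9, Lemma 8 applies with $W=\mathrm{OPT}$, $\kappa=2000$ and $L=8000(\mathrm{OPT}+E^+)$. It gives
$$a(S)=O(\mathrm{OPT}\log(2+E^+/\mathrm{OPT})).$$
Lemma 10 bounds the rest of $Y$. Finally, $G\le Y/\zeta$ by (2), and (3) completes the proof. ∎

These guarantees are tight. The proof of the next theorem uses the diamond graphs of [10] and appears in Appendix A.

**Theorem 11.** *Let $x\ge5$. The following bounds hold for all randomized online algorithms against an oblivious adversary.*

1. *The ratio is at least $\frac12\log x-1$ on instances with $|\hat T|=k\le x$ that have a matching with $\Delta=0$ and $D\le x\,\mathrm{OPT}$. These instances also have $\eta\le x$.*
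2. *The ratio is $\Omega(\log x)$ on instances with $\xi\le x$. This holds under either of the restrictions $T\subseteq\hat T$ and $\hat T\subseteq T$.*
3. *The ratio is $\Omega(\log x)$ when the algorithm receives at most $x$ predicted sets, one of which equals $T$.*

## 3 Online Steiner Tree with Several Predictions

Suppose now that the algorithm receives sets $\hat T_1,\dots,\hat T_m$ and positive prior weights $\pi_j$ summing to one. Let $\xi_j$, $E_j^+$ and $\mu_j$ be the errors and spanning-tree weights of $\hat T_j$. Anand et al. [2] lose a factor $O(\log m)$ for fractional covering with $m$ suggested solutions. For predicted terminal sets, the loss is additive.

**Theorem 12.** *There is a deterministic polynomial-time algorithm with competitive ratio*
$$O\Big(\min_j\big\{\log(2+\xi_j)+\log(1/\pi_j)\big\}\Big).$$
*For the uniform prior this is $O(\log m+\min_j\log(2+\xi_j))$, which is optimal by Theorem 11.*

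**Voting Algorithm with Several Predictions.** When $t\ne r$ arrives, perform Step 1. Let $R$ be the least number $2^i$, $i\in\mathbb Z$, that bounds the minimum spanning tree cost of every prefix of terminals seen so far, including $t$. On $\mathrm{Ball}(r,2R)$, define
$$\mu^R(p)=\sum_j\pi_j\,\frac{\mu_j(p)}{\mu_j(\mathrm{Ball}(r,2R))},$$
omitting terms with zero denominator. Set $\mu^R=0$ elsewhere. If $a_t>0$, hold a vote at $t$ using $\mu^R$.

**Proof of Theorem 12.** We have $\mathrm{ALG}\le25G$ and $R\le4\,\mathrm{OPT}$. Fix $j$, and define near and far with respect to $\hat T_j$. By Lemma 10, the far terminals contribute $O(\mathrm{OPT}\log(2+\xi_j))$ to $G$.

Let $S^R$ be the near terminals handled with a given value $R$. Together with $r$, they lie in a tree of cost at most $R$, and their balls lie in $\mathrm{Ball}(r,2R)$. Lemma 9 with $\gamma=8$ gives, for $t\in S^R$,
$$a_t\le L\,\mu^R(B_t),\qquad L:=32000(\mathrm{OPT}+E_j^+)/\pi_j.$$
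Since $\mu^R(V)\le1$, Lemma 8 with $\kappa=L$ yields $a(S^R)=O(R\log(2+L/R))$. Summing over $R$ gives
$$\sum_Ra(S^R)\le O(\mathrm{OPT})\sum_{i\ge0}2^{-i}\big(i+\log(2+L/\mathrm{OPT})\big)=O\Big(\mathrm{OPT}\log\frac{2+\xi_j}{\pi_j}\Big).\qquad∎$$

## 4 Conclusion

For undirected online Steiner tree, geometric prediction error enters the competitive ratio only logarithmically. For counting and matching error, the optimal coefficient of the logarithm is $\frac12$. The other constants in our analysis are large, and we have not evaluated the algorithms experimentally. It remains open to find the optimal coefficient for $\xi$ and to extend local voting to Steiner forest.

## References

1. A. J. Ameli, L. Sanità, M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.
2. K. Anand, R. Ge, A. Kumar, D. Panigrahi. Online algorithms with multiple predictions. ICML 2022.
3. Y. Azar, D. Panigrahi, N. Touitou. Online graph algorithms with predictions. SODA 2022.
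4. G. Bernardini, A. Lindermayr, A. Marchetti-Spaccamela, N. Megow, L. Stougie, M. Sweering. A universal error measure for input predictions applied to online graph problems. NeurIPS 2022.
5. M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, K. Wang. Six candidates suffice to win a voter majority. arXiv:2411.03390, 2024.
6. Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.
7. V. Gkatzelis, K. Kollias, A. Sgouritsa, X. Tan. Improved price of anarchy via predictions. arXiv:2205.04252, 2022.
8. A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, B. Yener. Provisioning a virtual private network. STOC 2001.
9. A. Hebbar, R. Kumar, R. Levin, J. Naor, D. Panigrahi. Online algorithms with a sample: tight bounds and adversarial robustness. arXiv:2609.21889, 2026.
10. M. Imase, B. M. Waxman. Dynamic Steiner tree problem. SIAM J. Discrete Math., 1991.
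11. Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.
12. J.-H. Lin, J. S. Vitter. ε-approximations with minimum packing constraint violation. STOC 1992.
13. J. Westbrook, D. C. K. Yan. The performance of greedy algorithms for the on-line Steiner tree and related problems. Math. Systems Theory, 1995.
14. C. Xu, B. Moseley. Learning-augmented algorithms for online Steiner tree. AAAI 2022; arXiv:2112.05353.

## Appendix A: Deferred Proofs

**Proof of Lemma 3.** Start with $N=\{o\}$. Scan the other vertices in nondecreasing order of $\rho_p$, adding $p$ to $N$ whenever $d(p,N)>4\rho_p$. Let $H$ be a minimum spanning tree of $N$. The distance guarantee is immediate. For $p\in N\setminus\{o\}$, the distance $\lambda_p=d(p,N\setminus\{p\})$ exceeds $4\rho_p$.

For $\lambda>0$, join the points of $N$ at distance at most $\lambda$. Let $\mathcal K_\lambda$ be the set of components not containing $o$. Kruskal's algorithm gives
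$$c(H)=\int_0^\infty|\mathcal K_\lambda|\,d\lambda .$$
For each component $K$, put $U_{\lambda,K}=\{v:d(v,K)<\lambda/2\}$. For fixed $\lambda$ these sets are disjoint, and those with $K\in\mathcal K_\lambda$ avoid $o$.

For $K\in\mathcal K_\lambda$, call $(\lambda,K)$ *good* if some $p\in K$ has $\lambda\ge\lambda_p/2$. Then $\mathrm{Ball}(p,\rho_p)\subseteq U_{\lambda,K}$, so $x(\partial U_{\lambda,K})\ge\alpha$. Every other pair has the form $(\lambda,\{p\})$ with $\lambda<\lambda_p/2$. The same singleton gives good pairs for $\lambda_p/2\le\lambda<\lambda_p$. Good pairs thus account for at least half of the integral, and
$$\frac\alpha2\,c(H)\le\int_0^\infty\sum_{K\in\mathcal K_\lambda}x(\partial U_{\lambda,K})\,d\lambda .$$

Fix an edge $e=uv$, with $g_u=d(u,N)\le g_v=d(v,N)$. It crosses none of the sets when $\lambda\le2g_u$, at most one when $\lambda\le2g_v$, and always at most two. When $\lambda>g_u+g_v+c(e)$, both endpoints lie in the same set, so it crosses none. The coefficient of $x_e$ in the integral is therefore at most
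$$2(g_v-g_u)+2\big(g_u+c(e)-g_v\big)=2c(e).$$
Hence $\frac\alpha2c(H)\le2\beta$. ∎

**Proof of Theorem 11.** Let $n=\lfloor\log(x-1)\rfloor$ and fix an integer $w\ge2$. Start with a unit edge $rr'$. In stage $j=1,\dots,n$, replace each edge by $w$ parallel paths, each with two edges of length $2^{-j}$. The final subgraph that grows from one such path is a *branch* of the replaced edge. Every vertex lies on an $r$–$r'$ path of length one, so the diameter is one.

Choose $\sigma_1,\dots,\sigma_n$ independently and uniformly from $\{1,\dots,w\}$. Let $\Pi_0=rr'$, and obtain $\Pi_j$ by replacing every edge of $\Pi_{j-1}$ with its $\sigma_j$-th path. Request $r$ and $r'$. In round $j$, request the $2^{j-1}$ new midpoints of $\Pi_j$. Then $k=2^n+1\le x$ and $\mathrm{OPT}=1$. By Yao's principle, it suffices to consider a deterministic algorithm.

Expand the algorithm's edges into shortest paths of the graph. Maintain a tree inside this subgraph by adding, for each new terminal, a simple path that stops at the first vertex of the current tree. This tree costs at most $\mathrm{ALG}$, and all its leaves are terminals.

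Before round $j$, consider an edge $uv$ of $\Pi_{j-1}$. Its endpoints are terminals, and the interiors of its branches contain none. If the tree meets the interior of a branch, it therefore contains a $u$–$v$ path through that branch. By acyclicity, this happens for at most one branch.

With probability at least $1-1/w$, the interior of branch $\sigma_j$ is untouched. It stays untouched until its midpoint is requested, because the paths for the other requests of the round remain in their own branches. That midpoint then costs at least $2^{-j}$. Summing over edges and rounds,
$$\mathbb E[\mathrm{ALG}]\ge1+(1-1/w)\,n/2 .$$
This holds for any predictions fixed independently of the $\sigma_j$.

For part 1, take $w=n$ and predict any fixed set of $k$ vertices. A perfect matching to $T$ costs at most $k$, and $\mathbb E[\mathrm{ALG}]\ge n/2\ge\frac12\log x-1$.

For parts 2 and 3, take $w=2$, so that $\mathbb E[\mathrm{ALG}]\ge n/4$. The graph has total length $2^n$. The prediction $\hat T=V$ has $X=0$ and $E^+\le2^n$. The prediction $\hat T=\{r\}$ has $E^+=0$ and $X\le2^n$. This proves part 2. For part 3, supply all $2^n$ possible terminal sets as predictions. ∎
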